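\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[shortlabels]{enumitem}
\usepackage[round]{natbib}
\usepackage{dsfont}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}

\renewcommand{\P}{\mathsf{P}}
\newcommand{\Q}{\mathsf{Q}}
\newcommand{\E}{\mathsf{E}}
\newcommand{\p}{\mathsf{p}}
\newcommand{\vv}{\mathsf{v}}
\newcommand{\dd}{\mathrm{d}}
\newcommand{\one}{\mathds{1}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\M}{\mathcal{M}}
\newcommand{\G}{\hat G}
\newcommand{\Gp}{\hat G_{\mathrm{proj}}}
\newcommand{\ft}{\tilde f}
\DeclareMathOperator{\bias}{bias}
\DeclareMathOperator{\rmse}{rmse}

\title{Realizing transported stochastic (in)direct effects by an actual
intervention on multiple mediators: a sharp smoothness threshold}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
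\maketitle

\begin{abstract}
Transported stochastic (in)direct effects are defined by drawing mediators
from an unknown conditional distribution. They can be estimated without
estimating that distribution, but an actual intervention has to draw from
something. We ask how closely an intervention built from $n$ observations
in the target population, without outcome data, can reproduce the intended
mean outcome. Suppose there are $d$ continuous covariates and $k$ continuous
mediators, the outcome model has $\alpha>2$ derivatives, and the densities
are bounded above and below but otherwise arbitrary. We show that the
minimax error exponent is $\min\{1/2,\ 2/d+(\alpha-2)/(d+k)\}$, and that
root-$n$ accuracy is possible if and only if $\alpha\ge d/2+k(1/2-2/d)$.
Above this threshold, a convex program yields an intervention whose error is,
to first order, given by the mediator and covariate components of the
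efficient influence function. If the mediator distribution is unrestricted
and $k>\alpha d$, such an intervention exists if and only if $d\le3$.
\end{abstract}

\section{Introduction}
Much of the appeal of stochastic, or interventional, (in)direct effects is
that they compare things one could do. Each person is assigned a treatment,
and then a mediator value drawn from the distribution seen under a reference
treatment among people with the same covariates
\citep{vanderweele2014,moreno2018}. That distribution is unknown. Anyone who
carries out the intervention must use a substitute built from data, and the
mean outcome they bring about is that of the substitute.

Both mean outcomes have been used as estimands. \citet{rudolph2018}
distinguished the \emph{data-dependent} parameter, defined by an estimated
mediator distribution, from the \emph{fixed} parameter, defined by the true
one. \citet{rudolph2021} transported these effects to a target population
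without outcome data, for one binary mediator whose distribution is treated
as given. \citet{rudolph2020} removed both restrictions. They showed that an
unknown mediator distribution adds a component $D_M$ to the efficient
influence function (EIF), and they accommodated multiple continuous mediators
by a parameterization in which that distribution is never estimated
\citep[see also][]{diaz2021}.

Their estimators therefore come with no intervention attached. We ask whether
one could be supplied. Is there a conditional distribution, computed from the
target data, whose data-dependent parameter differs from the fixed parameter
only by the average of $D_M$, whichever outcome is later studied? The answer
turns on the exponent
\begin{equation}\label{eq:iso}
 r=\frac2d+\frac{\alpha-2}{d+k},
\end{equation}
where $d$ and $k$ count the continuous covariates and mediators and
$\alpha>2$ is the smoothness of the outcome model. For densities bounded
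above and below, such a distribution exists if $r>1/2$. If $r<1/2$, every
choice has worst-case bias of larger order than $n^{-1/2}$, and $r$ is the
best possible exponent. We also treat unequal smoothness in covariates and
mediators, and mediator distributions with no restriction at all.

The question is a conditional version of the plug-in property of density
estimators \citep{bickel2003,gine2008}. Without covariates, the empirical
distribution would answer it. The difficulty is that we need nonnegative
probabilities at covariate values where no mediator was observed. Two
familiar exponents serve as benchmarks. Copying the mediator of a close match
has bias of order $n^{-2/d}$ under regularity conditions \citep{abadie2006}.
Estimating the joint distribution uniformly over smooth test functions gives
$n^{-\alpha/(d+k)}$ below the parametric rate, and this is optimal for that
stronger criterion \citep{liang2021}. The exponent (\ref{eq:iso}) is strictly
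larger than both. Recent minimax results for conditional generative models
\citep{chang2026,park2026} concern recovery of the conditional distribution
itself, which needs regularity in the covariates that we do not assume.
\citet{cui2025} study, as we do, the bias of a conditional sampler averaged
over its training data. They consider posterior sampling with a known
likelihood, reduce the bias by signed combinations, and convert these to a
sampler on finite spaces. We know of no earlier result that gives the optimal
gap between the fixed and data-dependent parameters.

The Moving to Opportunity study (MTO), as analyzed by \citet{rudolph2020},
shows why we keep outcomes out of the construction. The mediators are eight
features of a child's schooling, and the target site is treated as having no
outcome data. A program that gives children the schooling they would have had
without a housing voucher must be a single program, although it will be judged
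on mental health, substance use and behavior alike.

Section~\ref{sec:notation} defines the problem. Section~\ref{sec:lower} gives
limits that apply to every intervention, and Section~\ref{sec:rule} constructs
one that attains them. Section~\ref{sec:example} evaluates the threshold for
eight mediators, and Section~\ref{sec:conc} lists what remains open. Proofs
are in the Appendix.

\section{Notation and definition of realized effects}\label{sec:notation}
We follow the notation of \citet{rudolph2020}. The target population is $S=0$,
with covariates $W\in[0,1]^d$, treatment $A$, intermediate confounder $Z$,
mediators $M\in[0,1]^k$ and outcome $Y$. Fix treatment levels $a'$ and
$a^\star$, and let
\[
 f(m,w)=\E(Y_{a',m}\mid W=w,S=0).
\]
Under the usual identification and transport assumptions, $f$ is the source
outcome regression $\mathsf b(a',z,m,w)$ integrated against the target
distribution $\mathsf q(z\mid a',w)$ of $Z$. Let $\P$ be the distribution of
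$(W,M_{a^\star})$ given $S=0$, and $\P_W$ its covariate marginal. We write
$\P f=\int f\,\dd\P$ and $\vv(w)=\E_\P\{f(M,W)\mid W=w\}$. The fixed parameter
is
\[
 \theta=\E(Y_{a',G_{a^\star}}\mid S=0)=\P f ,
\]
and the transported (in)direct effects are contrasts of such parameters.

\subsection{Assignment rules}
Suppose treatment is randomized in the target population independently of $W$.
Arm $a^\star$ then provides an i.i.d.\ sample $(W_i,M_i)$, $i=1,\dots,n$, from
$\P$, whose members we call \emph{donors}. The intervention is given to
\emph{recipients} with covariate distribution $\Q$. We let $\Q$ be the
empirical distribution of $N\ge n$ further independent draws from $\P_W$. We
also allow $N=\infty$, meaning that $\Q=\P_W$ is known.

A \emph{rule} maps the donors and $\Q$ measurably to a conditional probability
distribution $\G(\dd m\mid w)$. It realizes the mean outcome
\[
 \theta(\G)=\iint f(m,w)\,\G(\dd m\mid w)\,\Q(\dd w).
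\]
For $N=\infty$ this is the data-dependent parameter of \citet{rudolph2021}. For
finite $N$ it is the expected average outcome, given the donors and the
recipients' covariates, in a trial arm that sets $A=a'$ and draws mediators
from $\G$.

\subsection{Models and criteria}
For $a>0$, let $\|\cdot\|_{C^a}$ be the H\"older norm that bounds all
derivatives of order at most $\lceil a\rceil-1$, together with the H\"older
constant of exponent $a-\lceil a\rceil+1$ of the highest ones. Fix $\alpha>2$
and $\gamma>0$, and let
\[
 \F=\{f:\ \|f(m,\cdot)\|_{C^\alpha}\le1\text{ for all }m,\quad
          \|f(\cdot,w)\|_{C^\gamma}\le1\text{ for all }w\}.
\]
Fix $L\ge2$. We consider two models for $\P$.
\begin{itemize}
\item In $\M_0$, $\P_W$ has a density with values in $[1/L,L]$, and the
distribution of $M$ given $W$ is arbitrary.
\item In $\M_1\subset\M_0$, $M$ also has a conditional density $\p(m\mid w)$
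with values in $[1/L,L]$.
\end{itemize}
Neither model assumes that any density is continuous. For a model $\M$, put
\[
 \bias(\G,\M)=\sup_{\P\in\M,\,f\in\F}|\E\,\theta(\G)-\theta|,\qquad
 \rmse(\G,\M)=\sup_{\P\in\M,\,f\in\F}\|\theta(\G)-\theta\|_2,
\]
where $\|X\|_2^2=\E X^2$. We call a sequence of rules \emph{first-order exact}
on $\M$ if $\bias(\G,\M)=o(n^{-1/2})$ and, for each $\P\in\M$ and $f\in\F$,
\begin{equation}\label{eq:exp}
 \theta(\G)-\theta=\frac1n\sum_{i=1}^n\{f(M_i,W_i)-\vv(W_i)\}
 +(\Q-\P_W)\vv+o_P(n^{-1/2}).
\end{equation}
The two leading terms are the components $D_M$ and $D_W$ of the EIF in
Theorem~1 of \citet{rudolph2020}, averaged over donors and recipients
respectively. The second vanishes when $N=\infty$. Finally, define
\begin{equation}\label{eq:r}
 s=\frac\gamma k,\qquad r=\Big(\frac2d+s\Big)\frac{\alpha}{\alpha+ds}.
\end{equation}
Then $2/d<r<\alpha/d$, and (\ref{eq:r}) reduces to (\ref{eq:iso}) when
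$\gamma=\alpha$. Positive constants $c,C$, and those implicit in $\lesssim$ and
$\asymp$, depend only on $(d,k,\alpha,\gamma,L)$, and on $\varepsilon$ where it
appears. They do not depend on $N$.

\section{Limits on every assignment rule}\label{sec:lower}
\begin{theorem}[Lower bounds]\label{theo:lower}
Let $\varepsilon>0$. For all large $n$, every rule $\G$ satisfies:
\begin{enumerate}[(i)]
\item $\bias(\G,\M_1)\gtrsim n^{-r-\varepsilon}$ and
$\rmse(\G,\M_1)\gtrsim n^{-1/2}$;
\item $\bias(\G,\M_2)\gtrsim n^{-2/d-s-\varepsilon}$, where
$\M_2\subset\M_1$ consists of the distributions with $W$ uniform and
$\p(m\mid\cdot)$ a polynomial of degree at most two for each $m$;
\item $\bias(\G,\M_0)\gtrsim n^{-2/d}$, provided $k>\gamma d$.
\end{enumerate}
\end{theorem}

These bounds do not come from any difficulty in estimating $\theta$. Each pair
$(\P,f)$ can be embedded in a transport problem in which $(W,M)$ has
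distribution $\P$ in both sites and both arms, and $Z$ is independent noise.
The average source outcome is then unbiased for $\theta$ and has the parametric
rate.

The obstacle is nonnegativity. When a range of mediator values is seen in only
one donor, the rule has to pass that donor's share to recipients whose
covariates differ by about $n^{-1/d}$. The displacements can average to zero,
but their squares cannot. Part (ii) shows that an obstacle remains even when
the mediator distribution depends on the covariates in a very simple way.

\section{An optimal assignment rule}\label{sec:rule}
Our rule has two steps. First, partition $[0,1]^d$ into cubes $I$ of side
\[
 \ell=1/\lceil n^{s/(\alpha+ds)}\rceil .
\]
Let $\mu_I$ be the empirical distribution of the $n_I$ donors in $I$, or any
fixed distribution on $I\times[0,1]^k$ if $n_I=0$. Form the post-stratified
distribution $\mu=\sum_I\Q(I)\mu_I$. It estimates $\theta$ well, but it is not
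an intervention, because it sits on the donors' covariates. Second, among the
set $\Pi(\Q)$ of distributions of $(W,M)$ with covariate marginal $\Q$, solve
\begin{equation}\label{eq:proj}
 \Delta=\min_{\pi\in\Pi(\Q)}\ \sup_{f\in\F}|\pi f-\mu f| .
\end{equation}
Let $\Gp$ be the conditional distribution of $M$ given $W$ under a solution.
Any solution accurate to $1/n$ will do. One can be obtained measurably from a
finite linear program, by using a fine grid and a finite net of $\F$.
Minimizing a worst-case discrepancy is a standard way of choosing balancing
weights \citep{kallus2020}. Here the unknown is a conditional distribution.

\begin{theorem}[Accuracy of the projection rule]\label{theo:upper}
\leavevmode
\begin{enumerate}[(i)]
\item $\rmse(\Gp,\M_1)\lesssim n^{-1/2}+n^{-r}$. If $r>1/2$, then $\Gp$ is
first-order exact on $\M_1$.
\item $\rmse(\Gp,\M_0)$ is $O(n^{-1/2})$ for $d\le3$, $O(n^{-1/2}\log n)$ for
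$d=4$, and $O(n^{-2/d})$ for $d\ge5$. If $d\le3$, then $\Gp$ is first-order
exact on $\M_0$.
\end{enumerate}
\end{theorem}

Since $\rmse\ge\bias$, the two theorems give the following.

\begin{corollary}[Thresholds]\label{cor}
We have $\inf_{\G}\rmse(\G,\M_1)=n^{-\min(r,1/2)+o(1)}$, and the rate $n^{-1/2}$
is attainable on $\M_1$ if and only if $r\ge1/2$. For $\gamma=\alpha$ this
condition is
\[
 \alpha\ \ge\ \frac d2+k\Big(\frac12-\frac2d\Big).
\]
If $k>\gamma d$, a first-order exact rule on $\M_0$ exists if and only if
$d\le3$, and $\inf_{\G}\rmse(\G,\M_0)\asymp n^{-2/d}$ for $d\ge5$.
\end{corollary}

Applying the rule once for each arm extends Theorem~\ref{theo:upper} to direct
and indirect effects. The direct effect applies one $\G$ to the difference of
two outcome models, so Theorem~\ref{theo:lower} holds for it as well.

\subsection{A dual representation}
The analysis of (\ref{eq:proj}) rests on the lower envelope
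$f_*(w)=\min_m f(m,w)$.

\begin{lemma}[Duality]\label{lemma:dual}
$\Delta=\sup_{f\in\F}(\Q f_*-\mu f)$.
\end{lemma}

Thus an intervention falls short only to the extent that, for some outcome, the
donors average less than the recipients could under any assignment. Because
$\mu f\ge\mu f_*$, the lemma bounds $\Delta$ by an empirical process in the
covariates alone. Each $f_*$ is concave up to a fixed quadratic, however many
mediators there are. This gives Theorem~\ref{theo:upper}(ii).

\subsection{Improving on matching}
Part (i) needs two more lemmas. The first shares the recipients among the
donors so that each donor is nearly at the center of its share. It is a
barycentric transport duality of the kind studied by \citet{gozlan2017}. Let
$\Phi$ be the class of $(1+2\sqrt d)$-Lipschitz functions $\phi$ on $[0,1]^d$
such that $\phi(0)=0$ and $\phi(x)-|x|^2$ is concave.

\begin{lemma}[Nearly centered matching]\label{lemma:match}
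Let $x_1,\dots,x_J\in[0,1]^d$ and let $R$ be a distribution on $[0,1]^d$. There
are distributions $R_i$ with $J^{-1}\sum_iR_i=R$ such that the defects
$e_i=|\int(x-x_i)\,\dd R_i|+\int|x-x_i|^2\,\dd R_i$ satisfy
\[
 \eta:=\frac1J\sum_ie_i\le\sup_{\phi\in\Phi}
 \Big\{R\phi-\frac1J\sum_i\phi(x_i)\Big\}.
\]
\end{lemma}

The second is the main step. Write $\bar f(w)=\int f(m,w)\,\dd m$ and
$\ft=f-\bar f$. Identify a cube $I$ with $[0,1]^d$ by the rescaled coordinate
$x$, and let $\Q_I$ be $\Q$ conditioned on $I$.

\begin{lemma}[Product bound]\label{lemma:local}
Fix $c_1>0$. There is $\eta_0>0$ for which the following holds, with constants
that may depend on $c_1$. Let $\P\in\M_1$ and condition on all covariates.
Suppose that $n_I\ge1$, that $\Q_I|u|\ge c_1\|u\|_\infty$ for all polynomials
$u(x)$ of degree less than $\alpha$, and that Lemma~\ref{lemma:match}, applied
to $\Q_I$ and the donors in $I$, gives $\eta\le\eta_0$. Then
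\[
 X_I=\sup_{f\in\F}(\Q_I\ft_*-\mu_I\ft)\qquad\text{satisfies}\qquad
 \|X_I\|_2\lesssim\eta\,(\ell^\alpha+n_I^{-s}).
\]
\end{lemma}

The bound is the product of the matching error and the error of local
polynomial approximation. The reason is that an outcome model with
$\Q_I\ft_*>\mu_I\ft$ must be nearly zero on every mediator cell where its donor
average is negative. Matching is needed only on those cells, and there it is
cheap.

\section{Illustrative Example}\label{sec:example}
Table~\ref{tab} evaluates Corollary~\ref{cor} with $\gamma=\alpha$ and $k=8$,
the number of mediators in the MTO analysis. It illustrates the formulas and
uses no MTO data. In that study several mediators and most covariates are
discrete. A fixed number of discrete covariates can be handled by
stratification and does not count toward $d$.

\begin{table}[h]
\centering
\caption{Eight continuous mediators in model $\M_1$.}\label{tab}
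\medskip
\begin{tabular}{|c|cc|ccc|}
\hline
 &\multicolumn{2}{c|}{Smoothness threshold}
 &\multicolumn{3}{c|}{Exponents at $\alpha=4$}\\
$d$ & Corollary~\ref{cor} & $(d+k)/2$ & $r$ & $2/d$ & $\alpha/(d+k)$\\
\hline
5  & 3.30 & 6.5 & 0.554 & 0.400 & 0.308\\
6  & 4.33 & 7.0 & 0.476 & 0.333 & 0.286\\
8  & 6.00 & 8.0 & 0.375 & 0.250 & 0.250\\
10 & 7.40 & 9.0 & 0.311 & 0.200 & 0.222\\
\hline
\end{tabular}
\end{table}

With five continuous covariates and four derivatives, the projection rule is
first-order exact, although neither benchmark exponent reaches $1/2$. A Donsker
argument for $\F$ would ask for more than $(d+k)/2=6.5$ derivatives. With six
covariates and the same smoothness, no rule is uniformly root-$n$ accurate.

\section{Conclusions}\label{sec:conc}
With multiple continuous mediators, a stochastic effect can be easy to estimate
while no outcome-free intervention reproduces it to the same precision. We
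found the threshold at which this happens and a rule that attains it. Above the
threshold, the fixed and data-dependent parameters can be made to differ by
just the term that \citet{rudolph2020} added to the EIF.

Some gaps remain. For $r<1/2$ our bounds on $\M_1$ agree in the exponent, but
leave a factor $n^{o(1)}$ undetermined. On $\M_0$ a logarithm remains at $d=4$,
and we have not determined the exponent when $d\ge5$ and $k\le\gamma d$. The
rule uses the recipients' covariates, and its linear program is too large for
routine use. Our guarantees concern mean outcomes, and do not say that
$\Gp(\cdot\mid w)$ is close to the true distribution at a given $w$.

\newpage
\appendix

\section{Conventions and standard tools}
Write $\nu=n\ell^d$. For the $\ell$ of Section~\ref{sec:rule},
\begin{equation}\label{eq:scales}
 \nu\asymp n^{\alpha/(\alpha+ds)},\qquad \ell^\alpha\asymp\nu^{-s},\qquad
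 \nu^{-2/d-s}\asymp n^{-r}.
\end{equation}
A quantity is \emph{negligible} if it is $O(e^{-n^c})$. The volume of a set $B$
is $|B|$. We use three standard facts.

\emph{Minimax.} For a function that is affine and continuous in each of two
arguments, the minimum over a compact convex set and the supremum over a convex
set can be exchanged \citep{sion1958}.

\emph{Entropy.} On $[0,1]^d$, the logarithm of the sup-norm $\delta$-covering
number is $O(\delta^{-d/a})$ for a $C^a$ ball \citep[Section~2.7]{vdv1996}. The
same bound holds with $a=2$ for uniformly bounded, uniformly Lipschitz concave
functions \citep{bronshtein1976}. It therefore holds with $a=2$ for $\Phi$, and
for $\{f_*:f\in\F\}$, since $f_*(w)-C|w|^2$ is a minimum of such functions.

\emph{Maximal inequality.} Let $\Psi$ be a class with entropy
$O(\delta^{-d/a})$. Let $X_1,\dots,X_n$ be independent, with
$|\psi(X_i)-\E\psi(X_i)|\lesssim\sigma\le1$ for $\psi\in\Psi$, and let
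$|\omega_i|\lesssim1/n$ be constants. Dudley's truncated entropy integral and
the bounded differences inequality give
\begin{equation}\label{eq:max}
 \Big\|\sup_{\psi\in\Psi}\Big|\sum_i\omega_i\{\psi(X_i)-\E\psi(X_i)\}\Big|
 \Big\|_2\lesssim\kappa_a(n,\sigma):=
 \begin{cases}
 n^{-a/d},&a<d/2,\\
 n^{-1/2}\log n,&a=d/2,\\
 n^{-1/2}\sigma^{1-d/(2a)},&a>d/2.
 \end{cases}
\end{equation}

\section{Lower bounds, Theorem~\ref{theo:lower}}
\begin{proof}[Proof of (i) and (ii)]
Throughout, $W$ is uniform. The bound $n^{-1/2}$ follows from Le Cam's
two-point method, with $f=cm_1$ and the conditional densities $1$ and
$1+n^{-1/2}(m_1-1/2)$. For the bias we use polynomial extrapolation, in the
spirit of the moment-matching bounds of \citet{lepski1999} and \citet{wu2016}.
Take $\ell$ as in Section~\ref{sec:rule} for (i), and $\ell=1$ for (ii).

\emph{Step 1: the family.} Let $K$ be the smallest $k$th power of an integer
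with $K\ge\nu n^\varepsilon$. Partition $[0,1/2]^k$ into equal cubes
$B_1,\dots,B_K$, and let $B_0$ be the rest of $[0,1]^k$. Each box $I\times B_j$,
$j\ge1$, has volume $\tau\asymp n^{-1-\varepsilon}$, and the number of boxes is
of order $1/\tau$. Let
\[
 \mathcal U=\{1,x_1,\dots,x_d,|x|^2\},\qquad
 \mathcal T=\{t\in\operatorname{span}\mathcal U:\|t-1\|_\infty\le1/2\}.
\]
Given one $t_{Ij}\in\mathcal T$ for each box, set $\p(m\mid w)=t_{Ij}(x)$ on
$I\times B_j$. On $B_0$, let $\p(\cdot\mid w)$ be the constant that makes it a
density. This constant lies in $[1/2,3/2]$. Hence $\P\in\M_1$, and $\P\in\M_2$
when $\ell=1$.

Let $\chi$ be a fixed nonzero smooth function with values in $[0,1]$ and
compact support in $(0,1)^d$. Let $\zeta_j$ be such a function on $(0,1)^k$,
rescaled to $B_j$. For $u\in\mathcal U$ define
\[
 f_{Iju}(m,w)=\one\{w\in I\}\,\zeta_j(m)\chi(x)u(x),
\]
and let $H_{Iju}$ be the value of $\E\theta(\G)-\theta$ for $f=f_{Iju}$. For
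fixed $u$ and any signs, $\lambda\sum_{I,j}\pm f_{Iju}\in\F$ when
$\lambda=c\min(\ell^\alpha,K^{-s})$. Choosing the signs of the $H_{Iju}$, we
find for every parameter value that
\begin{equation}\label{eq:sum}
 \bias\ \ge\ \frac{\lambda}{d+2}\sum_{I,j}\sum_{u\in\mathcal U}|H_{Iju}| .
\end{equation}
Fix one box and the parameters of all the others, and drop the indices $I,j$
from $t$, $f$ and $H$. We claim that
\begin{equation}\label{eq:claim}
 \beta:=\sum_{u\in\mathcal U}\int_{\mathcal T}|H_u(t)|\,\dd t\gtrsim
 \tau\nu^{-2/d},
\end{equation}
where $\dd t$ is the uniform distribution. Averaging (\ref{eq:sum}) over
independent uniform parameters then gives
$\bias\gtrsim\lambda\nu^{-2/d}$. This is of order $n^{-r-s\varepsilon}$ in case
(i) and $n^{-2/d-s-s\varepsilon}$ in case (ii). As $\varepsilon$ is arbitrary,
it remains to prove (\ref{eq:claim}).

\emph{Step 2: extrapolation.} Write $t=\sum_ut_uu$. The distribution of one
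donor is
\[
 \P_t=\P_0+\sum_{u\in\mathcal U}t_u(\sigma_u^+-\sigma_u^-).
\]
Here $\sigma_u^+$ has density $u(x)$ on $I\times B_j$, and $\sigma_u^-$ has
density $u(x)|B_j|/|B_0|$ on $I\times B_0$. The measure $\P_0$ is a probability
distribution that gives the box no mass and has density at least $1/2$ on
$I\times B_0$. It need not belong to the model.

The measures $\sigma_u^\pm$ have mass $O(\tau)$. For $t\in\mathcal T$, the part
of $\P_t^{\otimes n}$ of degree $q$ in $t$ therefore has total variation at
most $(Cn\tau)^q\le(C'n^{-\varepsilon})^q$. Choose a fixed degree $J$ so large
that $n^{-\varepsilon(J+1)}=o(\tau\nu^{-2/d})$. Then the polynomial $H_u$
differs on $\mathcal T$ from its truncation at degree $J$ by
$o(\tau\nu^{-2/d})$. All norms on polynomials of degree at most $J$ are
equivalent. So the constant and linear coefficients of each $H_u$ are
$O(\beta')$, where $\beta'=\beta+o(\tau\nu^{-2/d})$. Below we also absorb
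negligible terms in $\beta'$.

\emph{Step 3: the coefficients.} Let $\Theta_u$ be $\theta(\G)$ for $f=f_u$, so
that $0\le\Theta_u\le d\,\Theta_1\le d$. The constant coefficient of $H_1$ is
$\E_0\Theta_1$, and hence $\E_0\Theta_1\lesssim\beta'$. Write $\E_0^{i,z}$ for
expectation when donor $i$ is set to $z=(w',m')$ and the other donors are drawn
from $\P_0$. The coefficient of $t_{u'}$ in $H_u$ is
\begin{equation}\label{eq:coef}
 \sum_{i=1}^n\int\E_0^{i,z}\Theta_u\,(\sigma_{u'}^+-\sigma_{u'}^-)(\dd z)
 -\sigma_{u'}^+f_u .
\end{equation}
Since $\sigma_{u'}^-\le(C/K)\one\{w\in I\}\P_0$, the contribution of
$\sigma_{u'}^-$ is at most $(C/K)\E_0(n_I\Theta_1)$ in absolute value. The event
$n_I>2\nu$ has negligible probability and $\nu\le K$, so this contribution is
$O(\beta')$.

Define two nonnegative measures on pairs $(x',x)$ of rescaled covariates by
\begin{align*}
 \Gamma g&=\sum_{i=1}^n\int_{I\times B_j}\E_0^{i,z}\Big[\int_I\!\int
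 g(x',x)\zeta_j(m)\chi(x)\,\G(\dd m\mid w)\,\Q(\dd w)\Big]\dd z,\\
 \Gamma_0g&=\int_{I\times B_j}g(x,x)\zeta_j(m)\chi(x)\,\dd w\,\dd m .
\end{align*}
Our bounds on (\ref{eq:coef}) show that $|\Gamma g-\Gamma_0g|\lesssim\beta'$
for $g=u'(x')u(x)$ with $u,u'\in\mathcal U$. Both $1$ and $|x-x'|^2$ are linear
combinations of such products. The measure $\Gamma_0$ has mass $c_0\tau$ for a
constant $c_0>0$, and is carried by the diagonal. Thus
\[
 \Gamma1\ge c_0\tau-C\beta',\qquad \Gamma|x-x'|^2\le C\beta'.
\]

\emph{Step 4: few recipients are near a donor.} The distribution
$\G(\cdot\mid w)$ has mass one, and $\Q$ is independent of the donors with
uniform mean. Hence
$\Gamma\{|x-x'|\le\rho\}\le Cn\tau(\ell\rho)^d=C\tau\nu\rho^d$. This is at most
$c_0\tau/2$ for $\rho=c\nu^{-1/d}$ with $c$ small. Because $\Gamma$ is
nonnegative,
\[
 C\beta'\ge\Gamma|x-x'|^2\ge\rho^2(c_0\tau/2-C\beta').
\]
So $\beta'\gtrsim\tau\nu^{-2/d}$, which proves (\ref{eq:claim}).
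\end{proof}

\begin{proof}[Proof of (iii)]
We encode the covariates in a Cantor-like set of mediator values, a device that
goes back to \citet{whitney1935}. Since $k>\gamma d$, there are integers
$U,V\ge2$ with $V^k\ge U^d$ and $(2V)^\gamma<U$: take $U$ large and
$V=\lceil U^{d/k}\rceil$. Let $J$ be the smallest integer with $U^{dJ}\ge2n$,
and put $\rho=U^{-J}\asymp n^{-1/d}$.

Form the tree whose nodes at depth $j\le J$ are the covariate grid cubes of
side $U^{-j}$, ordered by inclusion. Give each node $D$ of depth $J$ two
further children, called leaves. Let $w_D^\pm$ be the center of $D$ shifted by
$\pm\rho/4$ in the first coordinate. A sign $\xi_D$ determines which of the two
leaves carries the function $|w-w_D^+|^2$ and which carries $|w-w_D^-|^2$. For
any node $e$, let $g_e$ be the average of the functions on the leaves at or
below it. If $e$ has depth $j$ and parent $e'$, then
$\|g_e-g_{e'}\|_\infty\lesssim U^{-j}$.

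Next give each node a mediator cube. The root receives $[0,1]^k$. Divide the
cube of a node into $V^k$ equal boxes and give each child a different box. The
cube of the child is concentric with its box and has half the side. Let
$\zeta_e$ be a rescaled copy of a fixed smooth function with values in $[0,1]$,
equal to one on the cube of $e$ and supported inside its box. Set
\[
 f_\xi(m,w)=g_{\rm root}(w)+\sum_{e\ne\rm root}\{g_e(w)-g_{e'}(w)\}\zeta_e(m).
\]
The terms of depth $j$ have disjoint supports in $m$, so
$\|f_\xi(\cdot,w)\|_{C^\gamma}\lesssim\sum_j\{(2V)^\gamma/U\}^j\lesssim1$. For
each $m$ the sum telescopes to $g_{\rm root}$, or to a convex combination of
some $g_e$ and $g_{e'}$. Thus $f_\xi(m,\cdot)$ is a convex combination of the
leaf functions, and the weight of each leaf does not depend on $\xi$. In
particular it is a quadratic with bounded coefficients, and $cf_\xi\in\F$.

The envelope $f_*(w)$ is the squared distance from $w$ to the nearest of the
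points $w_D^\pm$. For $w\in D$ this is one of the two points in $D$. Under
$\P_\xi$, let $W$ be uniform, and let $M$ be uniform on the cube of the leaf
that carries the nearest point. Then $f_\xi(M,W)=f_*(W)$, so
$\theta=\E\Q f_*$ and
\[
 \E\theta(\G)-\theta=\E\iint(f_\xi-f_*)\,\G(\dd m\mid w)\,\Q(\dd w).
\]
The integrand is nonnegative. If $|w-w_D^+|\le\rho/8$, every leaf function other
than $|w-w_D^+|^2$ exceeds $f_*(w)$ by at least $\rho^2/8$. Each leaf carries
such a function for at least one value of $\xi_D$. So the average of
$f_\xi(m,w)-f_*(w)$ over $\xi_D$ is at least $\rho^2/16$ for every $m$.

With probability at least $1-n\rho^d\ge1/2$ no donor lies in $D$, and on this
event the distribution of the data does not depend on $\xi_D$. The event is
independent of $\Q$. Averaging over independent fair signs, each $D$ therefore
contributes at least $c\rho^{d+2}$ to the bias. Summing over the $\rho^{-d}$
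cubes gives $c\rho^2$.
\end{proof}

\section{Lemmas~\ref{lemma:dual} and \ref{lemma:match}}
\begin{proof}[Proof of Lemma~\ref{lemma:dual}]
The class $\F$ is symmetric, so the absolute value in (\ref{eq:proj}) can be
dropped. It is a convex set of continuous functions, and $\Pi(\Q)$ is convex and
weakly compact. Hence $\Delta=\sup_f\min_\pi(\pi f-\mu f)$. Finally
$\min_\pi\pi f=\Q f_*$, attained by assigning each $w$ the lexicographically
smallest minimizer of $f(\cdot,w)$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lemma:match}]
Let $(R_i)$ range over the weakly compact convex set of nonnegative measures
with $J^{-1}\sum_iR_i=R$. For vectors $|\xi_i|\le1$ and real numbers $b_i$, put
$\phi_i(x)=b_i+\xi_i^\top(x-x_i)+|x-x_i|^2$, and consider
$J^{-1}\sum_i(R_i\phi_i-b_i)$. Its supremum over $(\xi,b)$ is
$J^{-1}\sum_ie_i$ if every $R_i$ has mass one, and is infinite otherwise. Its
minimum over $(R_i)$ is $R\phi-J^{-1}\sum_ib_i$, where $\phi=\min_i\phi_i$. Now
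$\phi(x_i)\le b_i$ and $\phi-\phi(0)\in\Phi$. Exchanging the minimum and the
supremum proves the lemma.
\end{proof}

\section{Lemma~\ref{lemma:local}}
\begin{proof}
We work in the coordinate $x$, write $R=\Q_I$, and let $i$ run over the donors
in $I$. The $R_i$ and $e_i$ of Lemma~\ref{lemma:match} depend only on the
covariates, so they are fixed. Taking $f=0$ shows that $X_I\ge0$. Define
\[
 \bar\mu=\frac1{n_I}\sum_i\delta_{x_i}(\dd x)\,\p(m\mid W_i)\,\dd m,\qquad
 \bar\pi=\frac1{n_I}\sum_iR_i(\dd x)\,\p(m\mid W_i)\,\dd m .
\]
Then $\bar\mu=\E\mu_I$, and
\begin{equation}\label{eq:sandwich}
 L^{-1}R(\dd x)\,\dd m\le\bar\pi\le L\,R(\dd x)\,\dd m .
\end{equation}

\emph{Step 1: polynomial approximation.} By Taylor's theorem, $\ft(m,\cdot)$ is
a polynomial of degree less than $\alpha$ plus a remainder whose
$x$-derivatives of order at most two are $O(\ell^\alpha)$. By equivalence of
norms on polynomials, its first and second derivatives are
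$O(\|\ft(m,\cdot)\|_\infty+\ell^\alpha)$. Expanding around $x_i$ gives
\begin{equation}\label{eq:copy}
 |R_i\ft(m,\cdot)-\ft(m,x_i)|\lesssim
 e_i\{\|\ft(m,\cdot)\|_\infty+\ell^\alpha\}.
\end{equation}
Let $\mathcal V$ be the space of polynomials of degree less than $\alpha$ in $x$
and less than $\gamma$ in $m$. For a dyadic cube $B\subset[0,1]^k$ of side
$\delta_B$, let $\|\cdot\|_B$ be the sup norm over $m\in B$ and $x\in[0,1]^d$,
and put
\[
 T_B=\ell^\alpha+\delta_B^\gamma,\qquad y_B=\int_BR|\ft(m,\cdot)|\,\dd m .
\]
There is $u\in\mathcal V$ with $\|\ft-u\|_B\lesssim T_B$. To obtain it, apply
the Lebesgue $L^2$ projections onto polynomials in $m$ and in $x$; both are
bounded in sup norm. Equivalence of norms and the hypothesis on $R$ give
\[
 \|u\|_B\lesssim|B|^{-1}\int_B\|u(m,\cdot)\|_\infty\dd m
 \lesssim|B|^{-1}\int_BR|u(m,\cdot)|\,\dd m .
\]
Consequently
\begin{equation}\label{eq:norming}
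 \|\ft\|_B\lesssim y_B/|B|+T_B .
\end{equation}

\emph{Step 2: good cubes.} Call $B$ \emph{good} if
\[
 |(\mu_I-\bar\mu)(u\one_B)|\le\eta_0|B|\,\|u\|_B\qquad
 \text{for all }u\in\mathcal V .
\]
We require $\eta_0<1/L$. Taking $u=1$ shows that a good cube contains a donor
and has $\mu_I(B)\le(L+1)|B|$. For a good cube, Step 1 gives
$|(\mu_I-\bar\mu)(\ft\one_B)|\le C|B|(\eta_0\|\ft\|_B+T_B)$. By (\ref{eq:copy})
and $\eta\le\eta_0$, the same bound holds for
$|(\bar\mu-\bar\pi)(\ft\one_B)|$. The constant $C$ does not depend on $\eta_0$.
By (\ref{eq:norming}), we can now fix $\eta_0$ so small that
\begin{equation}\label{eq:good}
 |(\mu_I-\bar\pi)(\ft\one_B)|\le\frac{y_B}{4L}+C|B|T_B
 \qquad\text{for all good $B$ and all $f\in\F$.}
\end{equation}

\emph{Step 3: a random partition.} If $[0,1]^k$ is not good, leave it
undivided. Otherwise, starting from it, split a cube into its $2^k$ children
whenever all of them are good. This stops, because good cubes contain donors.
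The resulting partition does not depend on $f$. Let $T(m)=T_B$ for the cell $B$
containing $m$, and let $\bar T=\int T(m)\,\dd m$.

Bernstein's inequality, applied to a basis of $\mathcal V$ rescaled to $B$,
shows that $B$ fails to be good with probability at most $C\exp(-cn_I|B|)$. The
bound also holds given any one $M_i$. Indeed, that donor contributes at most
$2\|u\|_B/n_I$, which is absorbed when $n_I|B|$ exceeds a constant, and the
bound is trivial otherwise. A cell of the partition either has a child that is
not good or is a root that is not good. So, for fixed $m$ and also for $m=M_i$,
the side $\delta(m)$ of the cell containing $m$ satisfies
\[
 \E\,\delta(m)^{2\gamma}\lesssim\sum_{j\ge0}2^{-2\gamma j}\exp(-cn_I2^{-jk})
 \lesssim n_I^{-2s}.
\]
Hence
\begin{equation}\label{eq:T}
 \|T(M_i)\|_2+\|\bar T\|_2\lesssim\ell^\alpha+n_I^{-s}.
\end{equation}

\emph{Step 4: a deterministic bound.} We show that
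\begin{equation}\label{eq:det}
 X_I\lesssim\frac1{n_I}\sum_ie_i\{T(M_i)+\bar T\}.
\end{equation}
The lemma then follows from (\ref{eq:T}) and Minkowski's inequality. If the
root is not good, then $\bar T\ge1$, and (\ref{eq:det}) follows from
$\ft_*\le\ft(M_i,\cdot)$ and (\ref{eq:copy}). So assume that all cells are
good, and fix $f\in\F$ with $R\ft_*-\mu_I\ft>0$.

Since $\int\ft\,\dd m=0$, we have $\ft_*\le0$. Put $D=-R\ft_*$. The negative
part $\ft_-$ satisfies $R\ft_-(m,\cdot)\le D$ for every $m$, and therefore
$\sum_By_B=2\int R\ft_-\,\dd m\le2D$. Also, $\bar\pi$ has marginal $R$, so by
(\ref{eq:sandwich})
\[
 \bar\pi\ft-R\ft_*=\bar\pi(\ft-\ft_*)\ge
 \frac1L\int R(\ft-\ft_*)\,\dd m=\frac DL .
\]
Summing (\ref{eq:good}) over the cells now gives
$0>\mu_I\ft-R\ft_*\ge D/(2L)-C\bar T$. Thus $D\lesssim\bar T$.

Call a cell $B$ \emph{negative} if $\mu_I(\ft\one_B)<0$. Writing
$\ft=|\ft|-2\ft_-$ and using (\ref{eq:sandwich}), we have
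$\bar\pi(\ft\one_B)\ge y_B/L-2L|B|D$. For a negative cell, (\ref{eq:good}) then
forces $y_B\lesssim|B|(D+T_B)$. By (\ref{eq:norming}),
\begin{equation}\label{eq:neg}
 \|\ft\|_B\lesssim T_B+\bar T\qquad\text{for every negative cell }B.
\end{equation}
Finally, write
\[
 R\ft_*-\mu_I\ft=\frac1{n_I}\sum_i\{R_i\ft_*-\ft(M_i,x_i)\}.
\]
The donors in a cell that is not negative contribute at most zero in total,
because $\ft_*\le0$. For a donor in a negative cell, use
$\ft_*\le\ft(M_i,\cdot)$, then (\ref{eq:copy}) and (\ref{eq:neg}). Its term is
at most $Ce_i\{T(M_i)+\bar T\}$. This proves (\ref{eq:det}).
\end{proof}

\section{Accuracy of the projection rule, Theorem~\ref{theo:upper}}
\begin{proof}
By construction, $|\theta(\Gp)-\mu f|\le\Delta+1/n$ for all $f\in\F$. Let
$\mathcal E$ be the event that $n_I/n$ and $\Q(I)$ lie in
$[\ell^d/(2L),2L\ell^d]$ for every $I$. Since $\nu$ is of the order of a
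positive power of $n$, Chernoff's bound shows that the complement of
$\mathcal E$ has negligible probability. All quantities to be bounded are
$O(1)$, so we may work on $\mathcal E$.

\emph{Step 1: the post-stratified mean.} For $w\in I$, let
$\vv_\ell(w)=\E\{f(M,W)\mid W\in I\}$. For a donor in $I$, let
$\omega_i=\Q(I)/n_I\lesssim1/n$. Then
\[
 \mu f-\theta=\sum_i\omega_i\{f(M_i,W_i)-\vv_\ell(W_i)\}+(\Q-\P_W)\vv_\ell .
\]
Given the cube memberships of all individuals, the first sum has independent
centered terms. The second term has mean zero and variance $O(1/N)$. So $\mu f$
has negligible bias and root mean squared error $O(n^{-1/2})$, uniformly over
$\M_0$ and $\F$. Moreover, $\max_i|n\omega_i-1|\to0$ in probability by
Chernoff's bound. For fixed $(\P,f)$ we have $\vv_\ell\to\vv$ in $L^2(\P_W)$,
since $\ell\to0$. Computing the variances of the differences shows that $\mu f$
has the expansion (\ref{eq:exp}). It therefore suffices to bound
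$\|\Delta\|_2$, and a uniform bound $o(n^{-1/2})$ implies first-order
exactness.

\emph{Step 2: part (ii).} Let $\P_I$ be $\P_W$ conditioned on $I$. For a
function $\psi$ of $w$ alone,
\[
 (\Q-\mu)\psi=\sum_I\Q(I)(\Q_I-\P_I)\psi-\sum_I\Q(I)(\mu_I-\P_I)\psi .
\]
Given the cube memberships, each sum has the form in (\ref{eq:max}), with $N$
and $n$ terms respectively; the first is zero if $N=\infty$. For a uniformly
Lipschitz class we may take $\sigma=\ell$. Hence
\begin{equation}\label{eq:marg}
 \Big\|\sup_{f\in\F}|(\Q-\mu)f_*|\Big\|_2\lesssim\kappa_2(n,\ell),\qquad
 \Big\|\sup_{f\in\F}|(\Q-\mu)\bar f|\Big\|_2\lesssim\kappa_\alpha(n,\ell).
\end{equation}
Lemma~\ref{lemma:dual} and $\mu f\ge\mu f_*$ give
$\|\Delta\|_2\lesssim\kappa_2(n,\ell)$, which is $o(n^{-1/2})$ when $d\le3$.
This proves (ii). It also proves (i) for $d\le3$.

\emph{Step 3: part (i) for $d\ge4$.} Since $f_*=\bar f+\ft_*$,
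Lemma~\ref{lemma:dual} gives
\begin{equation}\label{eq:split}
 \Delta\le\sup_{f\in\F}|(\Q-\mu)\bar f|+\sum_I\Q(I)X_I .
\end{equation}
We check the hypotheses of Lemma~\ref{lemma:local}, given the cube memberships.
In the coordinate $x$, the density of $\P_I$ is at least $L^{-2}$. So there is
$c_1>0$ with $\P_I|u|\ge2c_1\|u\|_\infty$ for all polynomials of degree less
than $\alpha$. Hoeffding's inequality on a finite net gives
$\Q_I|u|\ge c_1\|u\|_\infty$ for all of them, outside an event of negligible
probability. By Lemma~\ref{lemma:match},
\[
 \eta\le\sup_{\phi\in\Phi}|(\Q_I-\P_I)\phi|
 +\sup_{\phi\in\Phi}|(\mu_I-\P_I)\phi| .
\]
By (\ref{eq:max}), the right side has $L^2$ norm $O\{\kappa_2(\nu,1)\}=o(1)$.
By the bounded differences inequality, it exceeds $\eta_0$ with negligible
probability. Lemma~\ref{lemma:local} and (\ref{eq:scales}) now give
$\|X_I\|_2\lesssim\kappa_2(\nu,1)\nu^{-s}$. With (\ref{eq:marg}) and
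(\ref{eq:split}),
\[
 \|\Delta\|_2\lesssim\kappa_\alpha(n,\ell)+\kappa_2(\nu,1)\,\nu^{-s}.
\]
The second term is $O(n^{-r})$ for $d\ge5$. For $d=4$ it is
$O(n^{-r}\log n)=o(n^{-1/2})$, since then $r>2/d=1/2$. For the first term,
recall that $r<\alpha/d$. If $r<1/2$ the term is $O(n^{-r})$. If $r\ge1/2$,
then $\alpha>d/2$ and the term is $o(n^{-1/2})$. This proves (i).
\end{proof}

\end{document}
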